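\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof that Uncoded PIR from Tactical Configurations Achieves Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error private information retrieval (PIR) of one of $F$ independent files from $N$ non-colluding servers. Each server stores, uncoded, a fraction $t/N$ of every file, where $t$ is an integer. Shrivastava and Sarvepalli showed that a tactical configuration with $v$ points and repetition number $t$ gives a capacity achieving protocol for files of $vt^F$ bits, and that one can take $v=N/\gcd(N,t)$. Their proof relies on the Sun--Jafar protocol and on the converse of Attia, Kumar and Tandon. We give a short proof that assumes neither. We label each downloaded bit by a set of files and a walk on the servers. Decoding then amounts to deleting the last step of a walk, privacy holds because that step can be restored, and the binomial theorem gives the rate. The matching lower bound follows from one entropy recursion with an explicit solution. The theorem and the protocol are known; our contribution is the proof.
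\end{abstract}

\section{Introduction}

Private information retrieval, which goes back to Chor \emph{et al.}~\cite{chor}, asks how a user can fetch a file from several servers while keeping its index secret from each of them. The rate of a protocol is the file size divided by the download, and the best possible rate is the capacity. Suppose that each of $N$ non-colluding servers holds an uncoded fraction $t/N$ of each of $F$ files, with $t$ an integer. Then the capacity is
\begin{equation}\label{eq:cap}
C=\Big(1+\frac1t+\dots+\frac1{t^{F-1}}\Big)^{-1}.
\end{equation}
Shrivastava and Sarvepalli~\cite{ss} attain it by cutting each file into $v=N/\gcd(N,t)$ subfiles of $t^F$ bits and placing these according to a combinatorial design. This paper proves their result from first principles.

\noindent
{\em Previous work.}
Sun and Jafar~\cite{sj} settled the replicated case $t=N$ with an iteratively generated protocol for files of $t^F$ bits, later reduced to $t^{F-1}$ bits~\cite{sj2}. Attia \emph{et al.}~\cite{akt} established \eqref{eq:cap} for all $t$. Woolsey \emph{et al.}~\cite{wcj} gave a cyclic placement and a general reduction to the replicated case. The proof in~\cite{ss} is a reduction of the same kind. Both reductions leave the construction of the queries and the converse to earlier papers.

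The closest predecessor of our treatment of the queries is due to Blackburn \emph{et al.}~\cite[Sec.~3.4]{bep}, who replaced the induction of Sun and Jafar by an explicit construction. Tian \emph{et al.}~\cite{tsc} found a very simple protocol that cuts a file into $t-1$ equal packets, and Zhu \emph{et al.}~\cite{zytm} obtained $v(t-1)$ packets under the storage constraint. That approach attains capacity in expected download. It does not give the theorem of~\cite{ss}, because $vt^F$ need not be divisible by $t-1$, as $N=t=3$ shows.

\noindent
{\em Contributions.}
We prove Theorems 2 and 3 of~\cite{ss} for every tactical configuration, at the stated file size, with binary linear answers and a download of fixed length. Two observations shorten the argument.
\begin{enumerate}
\item The sums requested by the Sun--Jafar protocol can be labelled by pairs consisting of a set of files and a walk on the servers. One formula then defines all the queries, with no induction and no modular arithmetic on the indices.
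\item The entropy inequalities of~\cite{sj,akt} combine into a single recursion. Its solution weights each bit by a power of the number of servers that store it, so no linear program is needed.
\end{enumerate}
We use only the binomial theorem, Jensen's inequality and basic properties of entropy.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:protocol} gives the protocol and the main theorems. Section~\ref{sec:perf} proves the lower bound and compares the argument with earlier ones, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and take $0^0=1$. Bits are added modulo $2$.

\subsection{Setup for PIR}

The files $W_1,\dots,W_F$ are independent uniform strings of $L$ bits. Let $\mu=t/N$ with $t\in[N]$. In a \emph{$\mu$-$(F,N)$ system}, server $n\in[N]$ stores a fixed selection $Z_n$ of these bits, $\mu L$ from each file.

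The user's demand $\theta$ takes every value in $[F]$ with positive probability. The user sends a query $Q_n^{[\theta]}$ to server $n$. The demand and the queries are jointly independent of the files. The server returns a binary string $A_n^{[\theta]}$, which is a function of the query and $Z_n$, and whose length is determined by the query. This includes the model of~\cite{ss}, where a query lists linear combinations of stored bits. Let $Q^{[\theta]}$ and $A^{[\theta]}$ collect all $N$ queries and answers.

A protocol is \emph{correct} if $Q^{[m]}$ and $A^{[m]}$ determine $W_m$ for each $m\in[F]$. It is \emph{private} if $I(\theta;Q_n^{[\theta]},A_n^{[\theta]},Z_n)=0$ for each $n$. Here the answer is a function of the query and $Z_n$, and $Z_n$ is independent of $(\theta,Q_n^{[\theta]})$. The mutual information therefore equals $I(\theta;Q_n^{[\theta]})$, and privacy is equivalent to
\begin{equation}\label{eq:priv}
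Q_n^{[1]}\sim Q_n^{[2]}\sim\dots\sim Q_n^{[F]}\quad\text{for all } n\in[N],
\end{equation}
where $\sim$ denotes equality in distribution.

Let $D$ be the expected total length of the answers. By \eqref{eq:priv} it is the same for all demands. The \emph{rate} is $L/D$. The \emph{capacity} is its supremum over all file sizes, uncoded placements, and correct private protocols.

\begin{theorem}[Attia \emph{et al.}~\cite{akt}]\label{th:conv}
Every correct and private protocol for a $\mu$-$(F,N)$ system with $\mu=t/N$ satisfies
\[
D\ge L\sum_{f=0}^{F-1}t^{-f}.
\]
\end{theorem}

This bound is quoted in~\cite{ss}. We prove it in Section~\ref{sec:conv}, independently of Section~\ref{sec:protocol}.

\subsection{Designs}

\begin{definition}[Tactical configuration]
A \emph{$(v,k,N,t)$-configuration} is a list of $N$ subsets of $[v]$, called blocks and not necessarily distinct, such that each block has $k$ points and each point lies in $t$ blocks.
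\end{definition}

We identify block $n$ with server $n$, and let $B_j\subseteq[N]$ be the set of blocks containing point $j$. Thus a configuration is a list of $t$-subsets $B_1,\dots,B_v$ of $[N]$ that covers each server exactly $k$ times. Counting incidences gives $vt=Nk$.

\section{PIR Protocol from Designs and Walks}\label{sec:protocol}

\subsection{The protocol}

Fix a $(v,k,N,t)$-configuration and let $L=vt^F$. The storage scheme is that of~\cite{ss}.

\begin{algorithm}[H]
\caption{Storage scheme}\label{alg:store}
\begin{algorithmic}[1]
\STATE Cut each $W_i$ into subfiles $W_{i1},\dots,W_{iv}$ of $t^F$ bits.
\STATE Store $W_{ij}$ on the servers in $B_j$.
\end{algorithmic}
\end{algorithm}

Each server holds a fraction $k/v=t/N$ of every file. The servers in $B_j$ all hold $W_{1j},\dots,W_{Fj}$, so they form a $1$-$(F,t)$ system for these subfiles.

\begin{definition}[Label]
Fix $j\in[v]$. A \emph{label} is a pair $\lambda=(T,w)$, where $T\subseteq[F]$ is nonempty and $w$ is a \emph{walk} of $|T|$ servers in $B_j$, that is, a sequence in which consecutive entries differ. The label \emph{contains} the elements of $T$ and \emph{ends at} the last server of $w$.
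\end{definition}

Each $T$ has $t(t-1)^{|T|-1}$ walks. So for $i\in I\subseteq[F]$, the binomial theorem gives
\begin{equation}\label{eq:count}
\#\{(T,w): i\in T\subseteq I\}
=t\!\!\sum_{R\subseteq I\setminus\{i\}}\!\!(t-1)^{|R|}=t^{|I|}.
\end{equation}
In particular, $t^F$ labels contain $i$, as many as there are bits in $W_{ij}$.

Given the demand $\theta$, define
\[
\lambda'=
\begin{cases}
\lambda & \text{if }\theta\notin T,\\
(T\setminus\{\theta\},\ w\text{ without its last entry}) & \text{if }\theta\in T.
\end{cases}
\]
This is a label not containing $\theta$, unless $T=\{\theta\}$, in which case it is the empty pair.

\begin{algorithm}[H]
\caption{Retrieval scheme, run for each $j\in[v]$}\label{alg:get}
\begin{algorithmic}[1]
\STATE For each $i\in[F]$, choose a uniformly random bijection $\pi_{ij}$ from the labels containing $i$ to the bit positions of $W_{ij}$, independently of all other choices. Let $W_{ij}(\lambda)$ be the bit at position $\pi_{ij}(\lambda)$.
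\STATE For each label $\lambda=(T,w)$, ask the server at which it ends for
\begin{equation}\label{eq:sum}
s(\lambda)=\sum_{i\in T\setminus\{\theta\}}\!\!W_{ij}(\lambda')+
\begin{cases}
W_{\theta j}(\lambda)&\text{if }\theta\in T,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{algorithmic}
\end{algorithm}

Whatever the demand, $s(\lambda)$ involves one bit of $W_{ij}$ for each $i\in T$. The query to server $n$ lists the positions of these bits, in a fixed order of the triples $(j,\lambda,i)$ for which $\lambda$ ends at $n$ and contains $i$.

\subsection{Correctness and privacy of the protocol}

\begin{theorem}[Protocols from configurations~\cite{ss}]\label{th:main}
For every $(v,k,N,t)$-configuration, every $F\ge1$ and $L=vt^F$, Algorithms~\ref{alg:store} and~\ref{alg:get} form a correct and private protocol for a $\frac tN$-$(F,N)$ system. It always downloads exactly $L\sum_{f=0}^{F-1}t^{-f}$ bits, and it achieves capacity.
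\end{theorem}

\begin{IEEEproof}
\emph{Correctness.} Let $s$ be $0$ on the empty pair. For every label $\lambda$ containing $\theta$, \eqref{eq:sum} gives
\[
W_{\theta j}(\lambda)=s(\lambda)+s(\lambda').
\]
These are all the bits of $W_{\theta j}$, and their positions appear in the queries.

\emph{Privacy.} Fix $n$, $i$ and $j$. Let $P$ be the set of labels for $j$ that contain $i$ and end at $n$. This set does not depend on $\theta$. The part of $Q_n^{[\theta]}$ that concerns $W_{ij}$ is the map on $P$ given by $\lambda\mapsto\pi_{ij}(\lambda)$ if $i=\theta$, and by $\lambda\mapsto\pi_{ij}(\lambda')$ if $i\ne\theta$.

In the second case $\lambda'$ determines $\lambda\in P$. Indeed, if $\lambda'$ ends at $n$, then $\lambda=\lambda'$, because consecutive servers differ. Otherwise $\lambda$ arises from $\lambda'$ by adding $\theta$ to the set and appending $n$ to the walk.

In both cases, then, the map is a fixed injection followed by a uniformly random bijection. So it is a uniformly random injection of $P$ into the positions of $W_{ij}$. These maps are independent for different pairs $(i,j)$, and \eqref{eq:priv} follows.

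\emph{Rate.} One bit is downloaded per label. By \eqref{eq:count} with $I=[i]$, each $j$ has $t^i$ labels with $\max T=i$. Hence
\[
D=v(t+t^2+\dots+t^F)=L\sum_{f=0}^{F-1}t^{-f},
\]
which meets the bound of Theorem~\ref{th:conv}.
\end{IEEEproof}

\begin{theorem}[At most $N$ subfiles suffice~\cite{ss}]\label{th:linear}
Let $N,F\ge1$ and $t\in[N]$, and put $v=N/\gcd(N,t)$ and $k=t/\gcd(N,t)$. A $(v,k,N,t)$-configuration exists. It gives a capacity achieving protocol for a $\frac tN$-$(F,N)$ system with $v$ subfiles per file and $L=vt^F$.
\end{theorem}

\begin{IEEEproof}
We use a cyclic placement, as in~\cite{wcj,zytm}. Write out $k$ successive copies of $1,2,\dots,N$. Cut this list of $Nk=vt$ entries into consecutive runs $B_1,\dots,B_v$ of length $t$. Since $t\le N$, no run repeats a server, so each server lies in exactly $k$ runs. Now apply Theorem~\ref{th:main}.
\end{IEEEproof}

\begin{remark}
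For each $j$, a server in $B_j$ receives $(t-1)^{|T|-1}$ sums with file set $T$. The sums that avoid $W_\theta$ use disjoint bits, and each is repeated at the other $t-1$ servers with a new bit of $W_\theta$ added. These are the rules of~\cite[Algorithm~1]{sj}, and the random relabelling of bits also comes from that paper. Up to the order in which sums are listed, we have therefore analysed the same protocol as~\cite{ss}.
\end{remark}

\begin{remark}
Allow only walks that start at one chosen server of $B_j$. The map $\lambda\mapsto\lambda'$ respects this restriction, and the counts in \eqref{eq:count} are divided by $t$. The same proof then gives both theorems with $L=vt^{F-1}$. This recovers the saving of a factor $t$ found in~\cite{sj2} and used in~\cite{wcj}.
\end{remark}

\subsection{An Example}

Let $N=4$, $t=3$ and $F=2$. Then $v=4$, $L=36$, and the runs are $123$, $412$, $341$ and $234$. Consider $B_1=\{1,2,3\}$, and call its two subfiles $a$ and $b$. A label containing a given file is determined here by its walk. So the nine randomly relabelled bits of $a$ are
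\[
a_1,\ a_2,\ a_3,\ a_{12},\ a_{13},\ a_{21},\ a_{23},\ a_{31},\ a_{32},
\]
and likewise for $b$. To obtain $a$, the user requests the following sums.
\begin{center}
\begin{tabular}{ccc}
\hline
Server 1 & Server 2 & Server 3\\
\hline
$a_1$ & $a_2$ & $a_3$\\
$b_1$ & $b_2$ & $b_3$\\
$a_{21}+b_2$ & $a_{12}+b_1$ & $a_{13}+b_1$\\
$a_{31}+b_3$ & $a_{32}+b_3$ & $a_{23}+b_2$\\
\hline
\end{tabular}
\end{center}
To obtain $b$, the user would ask server 1 for $a_1$, $b_1$, $a_2+b_{21}$ and $a_3+b_{31}$. Either way, that server sees three distinct random positions of each subfile. The four runs cost $48$ bits in all, so the rate is $36/48=(1+1/3)^{-1}$.

\section{Performance of the Protocol}\label{sec:perf}

\subsection{Optimality of the download}\label{sec:conv}

We reveal some files and the contents of some servers, and measure the entropy left in the answers. Changing the demand at one server by privacy is a step from~\cite{sj}. Replacing a server's answer by its contents is a step from~\cite{akt}.

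\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Let $d(x)$ be the number of servers that store the bit $x$. Correctness forces $d(x)\ge1$. For $U\subseteq[N]$, let $X_i(U)$ be the set of bits of $W_i$ stored on no server outside $U$. For $0\le m\le F$, let $E_m^U$ consist of $W_1,\dots,W_m$ and all $Z_n$ with $n\notin U$. For $m\in[F]$ put
\[
h_m(U)=H(A^{[m]}\mid Q^{[m]},E_m^U).
\]
The queries and answers for demand $m$ determine $W_m$, and the bits of $W_m$ missing from $E_{m-1}^U$ are those of $X_m(U)$. So the chain rule gives
\begin{equation}\label{eq:decode}
H(A^{[m]}\mid Q^{[m]},E_{m-1}^U)=|X_m(U)|+h_m(U).
\end{equation}

Let $m<F$ and $n\in U$, and write $U-n$ for $U\setminus\{n\}$. Expand $h_m(U)$ by the chain rule, starting with $A_n^{[m]}$. The remaining term is at least $h_m(U-n)$, since $Z_n$ and the query determine $A_n^{[m]}$. Therefore
\begin{align*}
h_m(U)-h_m(U-n)&\ge H(A_n^{[m]}\mid Q^{[m]},E_m^U)\\
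&=H(A_n^{[m+1]}\mid Q^{[m+1]},E_m^U).
\end{align*}
For the equality, recall that the queries are independent of the files. Each side is thus the entropy, given $E_m^U$, of server $n$'s answer to a fixed query $q$, averaged over $q$. The two distributions of $q$ agree by \eqref{eq:priv}.

Sum over $n\in U$. The answers of servers outside $U$ are determined by the conditioning, so the right sides add up to at least $H(A^{[m+1]}\mid Q^{[m+1]},E_m^U)$. By \eqref{eq:decode},
\begin{multline}\label{eq:rec}
\sum_{n\in U}\big(h_m(U)-h_m(U-n)\big)\\
\ge |X_{m+1}(U)|+h_{m+1}(U).
\end{multline}

The function
\[
\varphi_m(U)=\sum_{i=m+1}^{F}\ \sum_{x\in X_i(U)}d(x)^{m-i}
\]
satisfies \eqref{eq:rec} with equality. Indeed, deleting $n$ from $U$ removes the term of $x$ exactly when $n$ stores $x$, so the left side counts that term $d(x)$ times.

It follows that $h_m(U)\ge\varphi_m(U)$, by induction on $F-m+|U|$. If $m=F$ or $U=\emptyset$, then $\varphi_m(U)=0$. Otherwise \eqref{eq:rec} and the induction hypothesis give
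\begin{align*}
|U|\,h_m(U)&\ge|X_{m+1}(U)|+\varphi_{m+1}(U)+\sum_{n\in U}\varphi_m(U-n)\\
&=|U|\,\varphi_m(U).
\end{align*}

Finally, the queries fix the answer lengths, so $D\ge H(A^{[1]}\mid Q^{[1]})$. Using \eqref{eq:decode} with $m=1$ and $U=[N]$, we get
\[
D\ge L+\varphi_1([N])=\sum_{i=1}^F\sum_{x\in W_i}d(x)^{1-i}\ge L\sum_{i=1}^F t^{1-i}.
\]
The last step is Jensen's inequality: $d\mapsto d^{1-i}$ is convex for $d>0$, and $d(x)$ has mean $N\mu=t$ over each file.
\end{IEEEproof}

\subsection{Comparison with earlier proofs}

\emph{Queries.} In~\cite{sj} the sums are produced by nested loops, and a separate lemma verifies their structure. The explicit construction of~\cite{bep} indexes a sum by a server and a string whose digits add to $0$ modulo $t-1$. For each demand it then builds a graph, by modular arithmetic on these indices, to decide which sums share bits. We keep their idea of an index set that does not depend on the demand. With walks as indices, that graph is replaced by deletion of the last entry.

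\emph{Privacy.} The proof in~\cite{ss} starts from privacy for each subfile. It then needs three structural properties from~\cite{sj} and an exchange argument to treat all subfiles together. Here the distribution of the whole query is read off directly, as a family of independent uniform injections.

\emph{Converse.} The proof in~\cite{akt} averages over orderings of the servers, reaches a bound with up to $F-1$ nested sums, and then solves a linear program. The recursion \eqref{eq:rec}, its solution $\varphi$ and Jensen's inequality replace these steps. That paper also treats vanishing error and a storage budget shared among the files, and it gives a bound for coded storage. These lie outside the model of~\cite{ss}, and we do not reprove them.

\section{Conclusion}\label{sec:conc}

We have given a self-contained proof that tactical configurations yield capacity achieving uncoded PIR protocols for files of $vt^F$ bits. The protocol is verified by one count and one injection, and its optimality by one recursion. It would be interesting to know whether labels of the same kind simplify the protocols for MDS-coded or colluding servers.

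\begin{thebibliography}{9}

\bibitem{chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Foundations of Computer Science}, 1995, pp.~41--50.

\bibitem{ss}
M.~Shrivastava and P.~Sarvepalli, ``Capacity achieving uncoded PIR protocol based on combinatorial designs,'' arXiv:2103.09804, 2021.

\bibitem{sj}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{sj2}
H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, pp.~2920--2932, 2017.

\bibitem{akt}
M.~A. Attia, D.~Kumar, and R.~Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' arXiv:1805.04104, 2018.

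\bibitem{wcj}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new design of private information retrieval for storage constrained databases,'' arXiv:1901.07490, 2019.

\bibitem{bep}
S.~R. Blackburn, T.~Etzion, and M.~B. Paterson, ``PIR schemes with small download complexity and low storage requirements,'' arXiv:1609.07027, version of December 2018.

\bibitem{tsc}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' arXiv:1808.07536, 2018.

\bibitem{zytm}
J.~Zhu, Q.~Yan, X.~Tang, and Y.~Miao, ``Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization,'' arXiv:2102.08058, 2021.

\end{thebibliography}

\end{document}
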